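# Arms and Resolution Add: The Minimax Regret of Contextual Bandits Against Box Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial contextual bandits with $M$ arms and $T$ rounds on a context space of fixed dimension, quantized into $N$ cells. The learner competes with all mappings that divide the space into $R$ boxes and assign an arm to each box. Algorithms based on hierarchical partitions achieve regret of order $\sqrt{RTM\ln(NM)}$, and this product of $M$ with the logarithm of the class size is optimal for general policy classes. We show that it is not optimal here. Up to a factor $O(\ln T)$, the minimax regret on a fine grid is $\min\{T,\sqrt{RT(M+\ln N)}\}$, for oblivious and adaptive adversaries alike. For fine quantizations and long horizons, we find the regret against adaptive adversaries up to constants: it is $\Theta(\sqrt{RT\ln M\ln N})$. In this range, bandit feedback costs a factor of order $\sqrt{\ln M}$ over full information, where earlier bounds give $\sqrt M$.

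## I. Introduction

In the contextual bandit problem, a learner repeatedly sees a context, pulls one of $M$ arms and observes the loss of that arm only. A natural benchmark is the best mapping that divides the context space into a few regions and uses one arm in each.

Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat [1] compete with this benchmark by quantizing the space into $N$ cells and mixing all mappings over a hierarchical structure. Against mappings with $R$ regions, they obtain regret $O(\sqrt{RTM\ln M\ln N})$ with a binary tree and $O(\sqrt{RTM\ln(NM)})$ with lexicographical splitting. Since $N$ enters through a logarithm, they propose to refine the quantization freely.

These bounds still charge every additional bit of resolution once for each arm. With $b$-bit contexts, they say nothing until $T$ exceeds $RMb$. Yet a boundary between two regions concerns only two arms, and the learner would pay for only two if it knew which they were. This leads to our question: *must the cost of locating the boundaries be multiplied by the number of arms?*

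We show that it need not be. The correct multiplier is $\ln M$, even on a line and with three regions.

### A. Prior Art

For a finite class $\mathcal G$, EXP4 has regret $O(\sqrt{MT\ln|\mathcal G|})$ [2], and Kale [3] replaces $|\mathcal G|$ by $|\mathcal G|/M$. Following [4], [5], Chase, Ito and Mehalel [6] prove that Kale's bound is optimal for worst-case classes and adaptive adversaries. Daniely and Helbertal [7] give a bound of the same form in terms of the Littlestone dimension. For our class, this dimension and $\ln|\mathcal G|$ are both at least of order $R\ln N$. All of these upper bounds therefore contain the product $M\ln N$, and we know of no earlier bound for this class that avoids it when $\ln N$ is large.

The product can be avoided under additional assumptions. If the contexts are known in advance, the Natarajan dimension controls the regret [8]. If the losses are sparse, $M$ can be removed from the leading term at an additive cost of order $|\mathcal G|$ [9]. We make neither assumption.

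Our upper bound builds on the information-theoretic analysis of Thompson sampling by Russo and Van Roy [10], combined with minimax duality as in [11], [12]. A contextual version of that analysis appears in [13], and it too pays the number of arms for every bit learned. The new step is to divide the information into two parts with different prices. Our lower bounds use the binary search adversary of [14], and a way of hiding a signal that is modeled on Kyle's informed trader [15].

### B. Contributions

- We prove the regret bound $O\big(\sqrt{RT\ln M\,(M\ln T+\ln N)}\big)$ in every fixed dimension, against adaptive adversaries (Theorem 1). It is within a factor $O(\ln T)$ of optimal, even for oblivious adversaries (Corollary 1).
- We prove that the factor $\ln M$ multiplying $\ln N$ is necessary (Theorem 3). This gives the minimax regret up to constants for fine quantizations and long horizons (Corollary 2).

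The upper bound is information-theoretic. Unlike [1], we do not give an efficient implementation.

### C. Organization of the Paper

Section II defines the problem, and Section III reduces it to a Bayesian problem about one region. Sections IV and V give the upper and lower bounds. Section VI concludes, and the appendices prove three propositions.

## II. Problem Description

Write $[m]=\{1,\dots,m\}$. The quantized context space is $S=[L]^n$, with $N=L^n$ cells. A *box* is a product of $n$ integer intervals. The class $\mathcal G_R$ consists of the mappings $g:S\to[M]$ that are constant on each box of some partition of $S$ into at most $R$ boxes. Throughout, $M,T\ge2$ and $2\le R\le N$. By splitting boxes, we may assume that each partition has exactly $R$ nonempty boxes. In particular, $|\mathcal G_R|\le(MN^2)^R$.

At round $t$, the adversary chooses a context $s_t\in S$ and losses $l_{t,a}\in[0,1]$, $a\in[M]$. The learner sees $s_t$, selects an arm $I_t$ and observes $l_{t,I_t}$. The adversary may randomize and may use $I_1,\dots,I_{t-1}$. It is *oblivious* if it ignores these arms. We use the regret of [1], also called pseudo-regret:

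$$
\mathcal R(T,\mathcal G_R)=\max_{g\in\mathcal G_R}\mathbb E\sum_{t=1}^T\big(l_{t,I_t}-l_{t,g(s_t)}\big).\tag{1}
$$

The minimax regret $\mathcal R^*$ is the infimum over learners of the supremum of (1) over adversaries. The learner knows $n,L,M,R$ and $T$.

**Remark.** Once the leaves are ordered, the nodes of the trees and lexicographical structures of [1] are intervals, so these structures fall under $n=1$. The nodes of arbitrary position splitting are boxes. Our upper bound thus covers Examples 2–6 of [1].

## III. A Reduction Based on Thompson Sampling

For the upper bound we may assume binary losses, because the learner can replace each observed loss by a Bernoulli variable with that mean. Consider the game in which one player chooses a deterministic learner and the other chooses a pair $(g,\alpha)$, where $g\in\mathcal G_R$ and $\alpha$ is a deterministic adaptive adversary. This game is finite. By the minimax theorem, it suffices to give, for every prior on $(g,\alpha)$, a learner with small expected regret against $g$.

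Fix a prior, and let $O_t=(I_t,l_{t,I_t})$. Let $\mathcal F_t$ be generated by $s_1,O_1,\dots,O_{t-1},s_t$, with $s_{T+1}$ a constant, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Thompson sampling draws $I_t$, with fresh randomness, from

$$
p_{t,a}=\mathbb P(g(s_t)=a\mid\mathcal F_t).
$$

Fix a partition for each mapping. For the analysis only, let $B$ be a uniformly random one of the $R$ boxes of $g$, and let $A$ be its arm. Then

$$
\mathbb P(A=a,\ s_t\in B\mid\mathcal F_t)=p_{t,a}/R.\tag{2}
$$

Put $\delta_{t,a}=\mathbb E_t[l_{t,a}]-l_{t,a}$. Since $\mathbb E_t[l_{t,I_t}]=\sum_ap_{t,a}\mathbb E_t[l_{t,a}]$, the Bayesian regret equals

$$
\sum_t\mathbb E\,\delta_{t,g(s_t)}=R\sum_{t,a}\mathbb E\big[\delta_{t,a}\mathbf 1\{A=a,\ s_t\in B\}\big].\tag{3}
$$

Let $U$ and $V$ be functions of $(g,\alpha,B)$ and the history $\mathcal F_t$. Given $\mathcal F_t$, the arm $I_t$ is independent of $(U,V,l_t)$. Pinsker's inequality, applied to each arm, gives

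$$
2\sum_ap_{t,a}\big(\mathbb E_t[\delta_{t,a}\mid U,V]-\mathbb E_t[\delta_{t,a}\mid U]\big)^2
\le \mathrm{KL}\big(P_{O_t\mid\mathcal F_t,U,V}\,\big\|\,P_{O_t\mid\mathcal F_t,U}\big).\tag{4}
$$

The usual argument applies (4) with $V=(A,B)$ and $U$ constant. It yields $O(\sqrt{RTM\ln(NM)})$, the bound of [1]. We next split (3) before applying (4).

## IV. An Additive Regret Bound

**Theorem 1.** *For all $n,L,M,R$ and $T$ as in Section II,*

$$
\mathcal R^*\le 7\cdot4^n\sqrt{RT(1+\ln M)\big(nM\ln(T+1)+\ln N\big)}.
$$

The position of $B$ on the grid takes $O(\ln N)$ bits to describe. Its position relative to the contexts seen so far takes only $O(\ln T)$ bits. We record this short description whenever the posterior probability of the true arm doubles, and we pay the full price $M$ for these records. If the latest record does not determine whether $s_t\in B$, then $s_t$ is close to a face of $B$. We show that $s_t$ itself then determines the relevant posterior of the arm well enough to lower the price to $\ln M$.

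### A. Marked Rounds

For $i\in[n]$, let $\phi_i(s)$ be the $i$th coordinate of $s$, and let $\phi_{n+i}=L+1-\phi_i$. Then

$$
B=\{s:\phi_k(s)\le\theta_k\text{ for all }k\in[2n]\},
$$

where $\theta\in[L]^{2n}$ takes at most $N^2$ values. We call the indices $k$ *faces* and put $\sigma_{k,t}=\mathbf 1\{\phi_k(s_t)\le\theta_k\}$.

For each of the $4^n$ sets $K\subseteq[2n]$, let $C^K_t=(\sigma_{k,u})_{k\in K,\,u\le t}$. Let $\mathcal H^K_t$ be the filtration generated by $\mathcal F_t$ and $C_t^K$. Define

$$
x^K_{t,a}=\mathbb P(A=a\mid\mathcal H^K_t),\qquad
m^K_{t,a}=\max\{1/M,\ x^K_{1,a},\dots,x^K_{t,a}\},
$$

with $m^K_{0,a}=1/M$.

Round $t$ is *marked* if $\lfloor\log_2(Mm^K_{t,A})\rfloor>\lfloor\log_2(Mm^K_{t-1,A})\rfloor$ for some $K$. At most $4^n\log_2M$ rounds are marked. Let $\tau(t)$ be the last marked round up to and including $t$, or $0$ if there is none. Then

$$
x^K_{t,A}\le 2m^K_{\tau(t),A}\qquad\text{for all }K\text{ and }t.\tag{5}
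$$

The *record* $W_t$ consists of $A$, the marked rounds $v\le t$, and the $2n$ counts $\sum_{u\le v}\sigma_{k,u}$ for each such $v$. It is a function of $W_T$. Each marked round with its counts, or an empty entry used for padding, has at most $(T+1)^{2n+1}$ values. Hence the entropy of $W_T$ satisfies

$$
\mathbb H(W_T)\le\ln M+4^n(2n+1)\log_2M\,\ln(T+1)\le5n4^n\ln M\ln(T+1).\tag{6}
$$

Given the contexts, the possible sets $\{u\le v:\sigma_{k,u}=1\}$ are nested, so each is determined by its size. Thus $\mathcal F_t$ and $W_t$ determine $\sigma_{k,u}$ for all $k$ and all $u\le\tau(t)$.

### B. Settled and Open Faces

Face $k$ is *settled* at round $t$ if some $u\le\tau(t)$ satisfies one of the following:

- $\sigma_{k,u}=1$ and $\phi_k(s_t)\le\phi_k(s_u)$;
- $\sigma_{k,u}=0$ and $\phi_k(s_t)\ge\phi_k(s_u)$.

In either case $\sigma_{k,t}=\sigma_{k,u}$. The other faces are *open*, and $K_t$ denotes the set of open faces. By the definition,

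$$
\sigma_{k,u}=\mathbf 1\{\phi_k(s_u)<\phi_k(s_t)\}\qquad\text{for }k\in K_t,\ u\le\tau(t).\tag{7}
$$

In words, the current context reveals the history of every open face up to the last mark.

Define

$$
h^K_{t,a}=\mathbf 1\{A=a,\ s_t\in B,\ K_t=K\},\qquad
\psi^K_{t,a}=\mathbb E[h^K_{t,a}\mid\mathcal H^K_t].
$$

The pair $(\mathcal F_t,W_t)$ determines $A$, $K_t$ and the bits $\sigma_{k,t}$ of the settled faces. Therefore $h^K_{t,a}$ is determined by $(\mathcal H_t^K,W_t)$. By (2),

$$
\sum_K\mathbb E_t[h^K_{t,a}]=p_{t,a}/R.\tag{8}
$$

We now split $h$ into $h-\psi$ and $\psi$. The cost of the first part does not depend on $N$.

**Proposition 1.** *We have*

$$
R\sum_{K,t,a}\mathbb E\big[\delta_{t,a}(h^K_{t,a}-\psi^K_{t,a})\big]\le4^n\sqrt{\tfrac52\,nRTM\ln M\ln(T+1)}.
$$

The proof is in Appendix A. The cost of the second part depends on $M$ only through its logarithm.

**Proposition 2.** *For every $K\subseteq[2n]$,*

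$$
R\sum_{t,a}\mathbb E\big[\delta_{t,a}\psi^K_{t,a}\big]\le\sqrt{42\,RT(1+\ln M)\ln N}.
$$

The proof is in Appendix B.

*Proof of Theorem 1.* The indicator in (3) equals $\sum_Kh^K_{t,a}$. The Bayesian regret is therefore at most the bound of Proposition 1 plus $4^n$ times the bound of Proposition 2. Combine the two terms by the Cauchy–Schwarz inequality, using $5/2+42<49$. The result holds for every prior, so the reduction of Section III completes the proof. ∎

## V. Lower Bounds

In this section $L\ge R^2$, and $c$ denotes a positive absolute constant. The constructions use only the first coordinate of the context. In rounds that a construction leaves unused, all arms have the same loss.

### A. Both Terms Are Necessary

Divide $[L]$ into $\lfloor R/2\rfloor$ nearly equal intervals and run a binary search in each, one after another. Each step presents a midpoint, then moves right if a chosen bit is $1$ and left otherwise. This gives

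$$
d\ge\tfrac12\lfloor R/2\rfloor\log_2L\tag{9}
$$

successive contexts. For any bits and any two arms, some $g\in\mathcal G_R$ plays the first arm at the contexts with bit $1$ and the second arm at the others. The next theorem combines two standard arguments.

**Theorem 2.** *Against every learner, an oblivious adversary can force regret at least $c\min\{T,\sqrt{RT(M+\ln L)}\}$.*

*Proof of Theorem 2.* By [2, Theorem 5.1], for every $\ell$ there is a distribution over oblivious $M$-armed loss sequences of length $\ell$ on which every learner has expected regret at least $\frac1{20}\min\{\ell,\sqrt{M\ell}\}$. Run independent copies at $r=\min\{R,T\}$ distinct contexts, with $\ell=\lfloor T/r\rfloor$. This gives $c\min\{T,\sqrt{RTM}\}$.

For the other term we follow [14]. Present each of the first $r=\min\{d,T\}$ search contexts for $\ell=\lfloor T/r\rfloor$ rounds. Arms 1 and 2 have complementary fair binary losses, the other arms have loss 1, and the search bit names the better of the two arms. Per context, the learner loses at least $\ell/2$ in expectation. By Khintchine's inequality, the better arm loses at most $\ell/2-\sqrt{\ell/8}$. This gives $c\min\{T,\sqrt{dT}\}$, even with full information. The larger of the two bounds proves the claim. ∎

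**Corollary 1.** *For fixed $n$ and $L\ge R^2$, the minimax regret is $\min\{T,\sqrt{RT(M+\ln N)}\}$ up to a factor $O(\ln T)$, for both oblivious and adaptive adversaries.*

Here we use Theorem 1 when $M\le T$ and the trivial bound $T$ otherwise. For example, let $R=2$ and let $M$ and $\ln N$ both be of order $\sqrt T$. The bounds of [1]–[3] and [7] are then no better than $T$, whereas the minimax regret is $T^{3/4}$ up to a logarithmic factor.

### B. Centered Signals

A *centered signal* of strength $\epsilon\in(0,1]$ has a hidden fair bit $b$ and a state $\pi$, initially $1/2$. In each round it produces, with fresh randomness, a sign $z\in\{-1,1\}$ with mean $\epsilon(b-\pi)$. If the learner observes $z$, the state becomes $\pi+\epsilon\pi(1-\pi)z$. Otherwise the state is unchanged.

Suppose that nothing else the learner sees depends on $b$ while the signal runs. Then $\pi$ is the posterior probability of $b=1$, and each observed sign is fair given the learner's past. Indeed, if the posterior is $\pi$, then $z$ has mean zero, and Bayes' rule gives the new posterior $\pi(1+\epsilon(1-\pi)z)$.

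Thus $\pi$ is a martingale that moves by at most $\epsilon/4$ per observation. If $q$ is the number of observations and $\pi_*$ is the final state, then

$$
\mathbb E(\pi_*-1/2)^2\le\epsilon^2\,\mathbb Eq/16.\tag{10}
$$

### C. The Factor $\ln M$ Is Necessary

**Theorem 3.** *If $R\ge3$, $L\ge\max\{R^2,3^{10M}\}$ and $T\ge R(\ln N)^{4M}$, then*

$$
\mathcal R^*\ge c\sqrt{RT\ln M\ln L}.
$$

We nest searches inside one another, with a different arm at each depth. Suppose that step $i$ of a search receives a fraction $\mu_i$ of its time. The regret from that search is proportional to $\sum_i\sqrt{\mu_i}$, while the searches nested in it lose $\sum_ii\mu_i$ digits of resolution on average. When $\mu_i$ decays like $i^{-2}$, the square of the first sum exceeds the second by a logarithmic factor.

*Proof of Theorem 3.*

*Parameters.* Set

$$
J=\lfloor\log_2M\rfloor,\quad H=\Big\lfloor\frac{2^J-1}{J}\Big\rfloor,\quad k=\Big\lfloor\frac{\log_3L}{10\cdot2^J}\Big\rfloor,\quad D=k2^J.
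$$

Then $k\ge1$, $1\le H<M$, $2^J/4\le HJ\le2^J$ and $\frac1{20}\log_3L\le D\le\frac1{10}\log_3L$.

Divide the indices $1,\dots,k(2^J-1)$ into consecutive groups $j=0,\dots,J-1$ of sizes $k2^j$. Give each index $i$ in group $j$ the probability $\mu_i=4^{J-1-j}/Q$, where the integer $Q$ is the normalizing sum. We have $k4^{J-1}\le Q\le2k4^{J-1}$ and $H\le Q\le D^2$. The indices in group $j$ are smaller than $k2^{j+1}$, so

$$
\sum_ii\mu_i\le2kJ,\qquad\sum_i\sqrt{\mu_i}\ge J\sqrt{k/2}.\tag{11}
$$

*The tree.* For a sequence $\nu$ of indices, let $|\nu|$ be its length, $\Sigma(\nu)$ its sum and $\mu_\nu$ the product of its probabilities. The root is the empty sequence. A node $\nu$ is *internal* if $|\nu|<H$ and $\Sigma(\nu)\le4D$. It then has a child $\nu i$ for every index $i$. All other nodes are leaves, and every node has $\Sigma(\nu)\le5D$.

By (11), the sum of at most $H$ independent indices has mean at most $2D$. By Markov's inequality, the internal nodes of each length $0,\dots,H-1$ have total probability at least $1/2$. Hence

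$$
H/2\le\sum_{\nu\text{ internal}}\mu_\nu\le H.\tag{12}
$$

We play $\rho=\lfloor R/3\rfloor$ independent copies of the following game in succession. Each lasts $T_0$ rounds, where $T_0$ is the largest multiple of $Q^{2H}$ not exceeding $T/\rho$. Since $Q^{2H}\le D^{4M}\le T/R$, we have $T_0\ge T/(2\rho)$. Node $\nu$ receives a *period* of $T_0\mu_\nu$ consecutive rounds, which is divided among its children in increasing order.

*Contexts.* Before play, draw an independent fair bit $b_\nu$ for each node other than the root. Node $\nu$ receives an interval $X_\nu$ of $3^{5D-\Sigma(\nu)}$ integers. The roots of the copies receive disjoint intervals, which is possible because $\rho3^{5D}\le L$.

For an internal node $\nu$, start from $Y_0=X_\nu$. Let $X_{\nu i}$ be the middle third of $Y_{i-1}$. Let $Y_i$ be the right third of $Y_{i-1}$ if $b_{\nu i}=1$, and the left third otherwise. During the period of a leaf, the context is the first point of its interval. Contexts thus depend only on the bits of periods that have ended.

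Let $B_\nu$ be the interval from the first point of $X_\nu$ to the first point of the last $Y_i$. The context lies in $B_\nu$ exactly during the periods of those children $\nu i$ with $b_{\nu i}=1$.

*Losses.* For an internal node $\nu$, put $w_\nu=\mu_\nu/H$. The period of $\nu i$ has length $\ell=T_0\mu_\nu\mu_i$, and

$$
w_\nu\ell\ge T_0Q^{-(2H-1)}/H\ge1.
$$

During this period, run a centered signal with bit $b_{\nu i}$ and strength $\epsilon=(w_\nu\ell)^{-1/2}$. Stop it early if its state exceeds $3/4$. While it runs, arm $|\nu|+1$ has loss

$$
\frac12-\frac z4+\frac{\epsilon}{32}.
$$

Signals that run at the same time use different arms. All other losses are $1/2$. In particular, arm $M$ always has loss $1/2$.

*The comparator.* In each copy, independently of the play, select the internal node $\nu$ with probability $w_\nu$, and select no node with the remaining probability. This is possible by (12). Let $g$ play arm $|\nu|+1$ on each selected $B_\nu$ and arm $M$ elsewhere. It has at most $2\rho+1\le R$ regions. Both $g$ and the bits are drawn before play. The expected regret against $g$ is therefore a lower bound on (1) for some fixed value of the bits.

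*The regret.* We measure losses relative to $1/2$ and consider the signal of $\nu i$. Let $q$ be the number of times the learner observes it. Each observation costs the learner $\epsilon/32$ in expectation, because $z$ is fair given the learner's past.

If $\nu$ is selected and $b_{\nu i}=1$, then in each round in which the signal runs, the comparator gains $\epsilon(1-\pi)/4-\epsilon/32\ge\epsilon/32$ in expectation. In all other cases the comparator does not use this signal. By (10) and Markov's inequality, the signal stops early with probability at most $\epsilon^2\mathbb Eq$. Since $w_\nu\ell\epsilon^2=1$, its contribution to the regret is at least

$$
\frac\epsilon{32}\Big[\mathbb Eq+w_\nu\ell\Big(\frac12-\epsilon^2\mathbb Eq\Big)\Big]=\frac{\sqrt{w_\nu\ell}}{64}=\frac{\mu_\nu}{64}\sqrt{\frac{T_0\mu_i}{H}}.
$$

Summing over $\nu$ and $i$ with (11) and (12), each copy contributes at least

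$$
\frac1{128}\sqrt{T_0HJ^2k/2}\ \ge\ \frac1{128}\sqrt{T_0JD/8}.
$$

The $\rho$ copies together give at least $\sqrt{\rho TJD}/512$, which proves the theorem. ∎

**Corollary 2.** *Fix $n$. Under the assumptions of Theorem 3, if also $\ln N\ge M\ln T$, then*

$$
\mathcal R^*=\Theta\big(\sqrt{RT\ln M\ln N}\big),
$$

*with constants depending only on $n$.*

For any given $M$ and $R\ge3$, these conditions hold for all large $T$ whenever $\ln N$ grows faster than $\ln T$ and slower than every positive power of $T$. With full information, the minimax regret in this range is $\Theta(\sqrt{RT\ln N})$, by exponential weights over $\mathcal G_R$ and the second construction in Theorem 2. The price of bandit feedback is therefore $\Theta(\sqrt{\ln M})$.

### D. The Role of the Regret Definition

Theorem 1 concerns the regret (1), in which the maximum is outside the expectation. For a fixed sequence of contexts and losses, the order makes no difference. For adaptive adversaries, it cannot be reversed in Theorem 1.

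**Proposition 3.** *Against every learner, an adaptive adversary can force*

$$
\mathbb E\max_{g\in\mathcal G_R}\sum_{t=1}^T\big(l_{t,I_t}-l_{t,g(s_t)}\big)\ge c\min\{T,\sqrt{RTM\ln L}\}.
$$

The proof is in Appendix C.

## VI. Concluding Remarks

Against mappings with $R$ box-shaped regions, the costs of choosing the arms and of locating the boundaries add, up to logarithmic factors. Small average regret becomes possible after about $R(M+\ln N)$ rounds, where the earlier bounds require about $RM\ln N$. For fine quantizations and long horizons, the multiplier of $\ln N$ is exactly of order $\ln M$.

We have not determined the logarithmic factors outside the range of Corollary 2, or whether an oblivious adversary can force the factor $\ln M$. We also do not know whether $4^n$ can be replaced by a polynomial in $n$, or whether an efficient algorithm attains Theorem 1.

## Appendix A: Proof of Proposition 1

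If $p_{t,a}=0$, then $h^K_{t,a}=\psi^K_{t,a}=0$ almost surely by (8). We omit such terms here and in Appendix B. Put

$$
e^K_{t,a}=\mathbb E[\delta_{t,a}\mid\mathcal H^K_t,W_t]-\mathbb E[\delta_{t,a}\mid\mathcal H^K_t].
$$

Since $h^K_{t,a}$ is determined by $(\mathcal H_t^K,W_t)$, we have $\mathbb E[\delta_{t,a}(h^K_{t,a}-\psi^K_{t,a})]=\mathbb E[h^K_{t,a}e^K_{t,a}]$. By the Cauchy–Schwarz inequality,

$$
\sum_{K,t,a}\mathbb E[h^K_{t,a}e^K_{t,a}]
\le\Big(\sum_{K,t,a}\mathbb E\frac{h^K_{t,a}}{p_{t,a}}\Big)^{1/2}
\Big(\sum_{K,t,a}\mathbb E\big[p_{t,a}(e^K_{t,a})^2\big]\Big)^{1/2}.
$$

The first sum on the right is at most $MT/R$ by (8). For the second, apply (4) with $U=C^K_t$ and $V=W_t$. Writing $\mathbb I$ for mutual information,

$$
\begin{aligned}
2\sum_a\mathbb E\big[p_{t,a}(e^K_{t,a})^2\big]
&\le\mathbb I(W_t;O_t\mid\mathcal H^K_t)\le\mathbb I(W_T;O_t\mid\mathcal H^K_t)\\
&\le\mathbb H(W_T\mid\mathcal H^K_t)-\mathbb H(W_T\mid\mathcal H^K_{t+1}).
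\end{aligned}
$$

The last step holds because $\mathcal H^K_{t+1}$ contains $\mathcal H^K_t$ and $O_t$. These differences telescope in $t$, so the second sum is at most $4^n\mathbb H(W_T)/2$. Multiplying by $R$ and using (6) gives the claim. ∎

## Appendix B: Proof of Proposition 2

Fix $K$ and drop it from the notation. Let

$$
\lambda=1+\ln M,\qquad\Lambda_t=\sum_am_{t,a},\qquad\omega_t=(\lambda+\Lambda_t)^2.
$$

The weight $\omega_t$ is nondecreasing in $t$. Both $\omega_t$ and $\psi_{t,a}$ are $\mathcal H_t$-measurable, and hence are determined by $(\mathcal F_t,\theta)$. With $\bar\delta_{t,a}=\mathbb E_t[\delta_{t,a}\mid\theta]$, the Cauchy–Schwarz inequality gives

$$
\sum_{t,a}\mathbb E[\delta_{t,a}\psi_{t,a}]\le\sqrt{V_1V_2},
$$

where

$$
V_1=\sum_{t,a}\mathbb E\frac{\psi_{t,a}^2}{\omega_tp_{t,a}},\qquad
V_2=\sum_{t,a}\mathbb E\big[\omega_tp_{t,a}\bar\delta_{t,a}^2\big].
$$

It suffices to prove $V_1\le2T/(R\lambda)$ and $V_2\le21\lambda^2\ln N$.

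*Step 1: the bound on $V_1$.* Fix $t$. For $1\le v\le t$, the posterior $x_{v,a}$ is a function of the history $\mathcal F_v$ and the array $C_v$. Define this function to be zero at arrays of conditional probability zero. Evaluate it at the array

$$
\big(\mathbf 1\{\phi_k(s_u)<\phi_k(s_t)\}\big)_{k\in K,\,u\le v},
$$

and call the result $\tilde x_{v,a}$. Form $\tilde m_{v,a}$ and $\tilde\Lambda_v$ from these values as before. They are $\mathcal F_t$-measurable. By (7), on the event $K_t=K$ they equal $m_{v,a}$ and $\Lambda_v$ for all $v\le\tau(t)$.

With $\tilde m_{-1,a}=\tilde\Lambda_{-1}=0$, define

$$
\beta_a=\max_{0\le v\le t}\frac{\tilde m_{v,a}}{(\lambda+\tilde\Lambda_v)^2}
\le\sum_{v=0}^t\frac{\tilde m_{v,a}-\tilde m_{v-1,a}}{(\lambda+\tilde\Lambda_v)^2}.
$$

The inequality holds because both sequences are nondecreasing. Summing over the arms,

$$
\sum_a\beta_a\le\sum_{v=0}^t\frac{\tilde\Lambda_v-\tilde\Lambda_{v-1}}{(\lambda+\tilde\Lambda_v)^2}\le\int_0^\infty\frac{dy}{(\lambda+y)^2}=\frac1\lambda.
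$$

On the event $h_{t,a}=1$ we have $A=a$ and $K_t=K$. By (5), $\psi_{t,a}\le x_{t,a}\le2m_{\tau(t),a}$ on this event. Since $\omega_t\ge\omega_{\tau(t)}$, it follows that $\psi_{t,a}/\omega_t\le2\beta_a$ there. Using (8),

$$
\mathbb E_t\big[\psi_{t,a}^2/\omega_t\big]=\mathbb E_t\big[h_{t,a}\psi_{t,a}/\omega_t\big]\le2\beta_ap_{t,a}/R.
$$

Dividing by $p_{t,a}$ and summing over $a$ and $t$ gives $V_1\le2T/(R\lambda)$.

*Step 2: a moment of $\Lambda_T$.* Let $\mathcal H_0$ be trivial and put $\Lambda_{-1}=0$. We claim that

$$
\mathbb E[\Lambda_T-\Lambda_{t-1}\mid\mathcal H_t]\le\lambda\qquad(0\le t\le T).\tag{13}
$$

Each $x_{t,a}$ is a martingale in $[0,1]$. For $t\ge1$, Doob's maximal inequality gives

$$
\mathbb E\Big[\max_{t\le v\le T}x_{v,a}\,\Big|\,\mathcal H_t\Big]\le\int_0^1\min\{1,x_{t,a}/y\}\,dy=x_{t,a}\big(1+\ln(1/x_{t,a})\big).
$$

The right sides sum over $a$ to at most $\lambda$, and $m_{T,a}-m_{t-1,a}\le\max_{t\le v\le T}x_{v,a}$. For $t=0$, the same maximal inequality gives $\mathbb E\,m_{T,a}\le1/M+\mathbb P(A=a)\ln M$. This proves (13).

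We now use Garsia's energy argument [16]. With $\Delta_t=\Lambda_t-\Lambda_{t-1}\ge0$,

$$
\Lambda_T^4\le24\sum_{t_1\le t_2\le t_3\le t_4}\Delta_{t_1}\Delta_{t_2}\Delta_{t_3}\Delta_{t_4}.
$$

Sum over $t_4$ conditionally on $\mathcal H_{t_3}$ using (13), and repeat for $t_3$, $t_2$ and $t_1$. This gives $\mathbb E\Lambda_T^4\le24\lambda^4$. Therefore

$$
\|\omega_T\|_2=\|\lambda+\Lambda_T\|_4^2\le(1+24^{1/4})^2\lambda^2\le10.33\lambda^2.\tag{14}
$$

*Step 3: the bound on $V_2$.* Let $Z_t\ge0$ be minus the logarithm of the posterior probability, given $\mathcal F_t$, of the true value of $\theta$. By Bayes' rule, $\mathbb E_t[Z_t-Z_{t+1}\mid\theta]$ is the divergence of the law of $(O_t,s_{t+1})$ given $(\mathcal F_t,\theta)$ from its law given $\mathcal F_t$. Data processing and (4) give

$$
2\sum_ap_{t,a}\bar\delta_{t,a}^2\le\mathbb E_t[Z_t-Z_{t+1}\mid\theta].
$$

Multiply by $\omega_t$ and sum by parts. Since $\omega_t$ is nondecreasing and $Z_{T+1}\ge0$,

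$$
2V_2\le\mathbb E\sum_{t=1}^T\omega_t(Z_t-Z_{t+1})\le\mathbb E[\omega_TZ^*],\qquad Z^*=\max_{t\le T}Z_t.
$$

For each possible value of $\theta$, stop when its posterior probability is first at most $e^{-y}$. The probability that this happens and that the value is the true one is at most $e^{-y}$. Hence $\mathbb P(Z^*\ge y)\le N^2e^{-y}$, and

$$
\|Z^*\|_2\le2\ln N+\sqrt2\le4.05\ln N.
$$

Together with (14) and the Cauchy–Schwarz inequality, this gives $V_2\le21\lambda^2\ln N$. ∎

## Appendix C: Proof of Proposition 3

Use the first $r=\min\{d,T\}$ search contexts of Section V-A, each for $\ell=\lfloor T/r\rfloor$ rounds. Draw one arm $A$ uniformly at random. At each context, run a new centered signal of strength $\epsilon=\min\{1,\sqrt{M/\ell}\}$. Arm $A$ has loss $(1-z)/2$, and the other arms have independent fair binary losses. After the $\ell$ rounds, set the search bit $\sigma$ to $1$ with probability $(1+b-\pi_*)/2$.

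Given $A$ and the learner's past, every observed loss and every search bit is fair. Thus the learner loses $\ell/2$ per context in expectation, and its view is independent of $A$. In particular, the number $q$ of pulls of $A$ at a context has mean $\ell/M$.

Some $g\in\mathcal G_R$ plays $A$ at the contexts with $\sigma=1$, and the cyclically next arm at the others. The losses of that next arm are uncorrelated with $\sigma$, because conditioning on them does not change the posterior mean $\pi_*$ of $b$. So in round $t$, the expected gain of $g$ relative to $1/2$ is

$$
\tfrac12\mathbb E[\sigma z_t]=\tfrac14\mathbb E[(b-\pi_*)z_t].
$$

Condition on $A$ and on the learner's view just before $\sigma$ is drawn. If $z_t$ was observed, then $(b-\pi_*)z_t$ has conditional mean zero. If it was not, then $z_t$ influenced nothing else and may be replaced by $\epsilon(b-\pi_t)$, where $\pi_t$ is the state at round $t$. The conditional mean is then $\epsilon\pi_*(1-\pi_*)$. By (10), the gain per context is

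$$
\frac\epsilon4\,\mathbb E\big[\pi_*(1-\pi_*)(\ell-q)\big]
\ge\frac\epsilon4\Big(\frac{\ell-\ell/M}{4}-\frac{\epsilon^2\ell^2}{16M}\Big)\ge\frac{\epsilon\ell}{64}.
$$

The total is at least $\min\{T,\sqrt{MdT}\}/128$, and (9) completes the proof. ∎
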